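# Convex Bandits with Hints: Tight Regret against Fixed and Switching Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

With full information, hints about upcoming losses help a learner compete against a switching strategy, even if they are accurate only along that strategy's path. Bhaskara and Munagala proved that this fails for multi-armed bandits, where one switch forces regret $\Omega(\sqrt T)$ at zero error. We show that convexity removes this obstacle.

Consider bounded, $1$-Lipschitz convex losses on a $d$-dimensional convex body of diameter $1$, with one-point feedback and an oblivious adversary. The hints are $1$-Lipschitz functions whose total squared error along the comparator is at most a known $\mathcal E$. Up to factors polynomial in $d$ and $\log T$, the minimax regret is $1+\sqrt{\mathcal E}$ against a fixed point, and $L+\sqrt L\,(\mathcal ET)^{1/4}$ against a known number $L\ge1$ of switches. The same upper bounds hold without knowledge of the error when it is measured at the points played. Our algorithms come from a minimax argument, and we make no claim of computational efficiency.

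## 1 Introduction

An online learner often has a prediction, or *hint*, for the loss it is about to face. Following Rakhlin and Sridharan [12], one would like the regret to scale with the error of the hints. In the experts problem, only the error on the *comparator* matters. This was shown for a fixed expert in [14], and for sequences of experts with $L$ switches in [7, 3]. The hints may be arbitrarily bad elsewhere.

For multi-armed bandits, such a guarantee is available against a fixed arm [16]. Bhaskara and Munagala [3] showed that it does not survive a single switch: even if the hints are exact along the best path, the regret can be $\Omega(\sqrt T)$. Relatedly, for general policy classes, no algorithm has regret $o(\sqrt T)$ with perfect hints and $O(\sqrt T)$ with arbitrary ones [17]. These results suggest that using hints against changing strategies needs full information.

Both lower bounds rely on the fact that checking a bad arm costs a full pull. On a convex domain, the learner can instead take a small step toward the suspect action. Such a step is cheap, but it produces a weak signal, and for nonlinear losses there may be exponentially many directions to check. This leads to our question:

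> In bandit convex optimization, how much is a hint worth if it is accurate only along the strategy we compete against?

### 1.1 Our Results

We answer the question for every convex body of diameter $1$, with $1$-Lipschitz losses and hints in $[0,1]$ chosen by an oblivious adversary. Let $\mathcal E$ be a known bound on the total squared error along the comparator. The table omits factors polynomial in $\log T$ and in the dimension or number of arms.

| Bandit problem | Fixed comparator | $L\ge1$ switches |
|---|---|---|
| Finitely many arms | $1+\sqrt{\mathcal E}$ [16] | $\Omega(\sqrt T)$, even for $\mathcal E=0$ [3] |
| Convex losses (this paper) | $1+\sqrt{\mathcal E}$ | $L+\sqrt L\,(\mathcal ET)^{1/4}$ |

First, we prove the switching bound (Theorem 1). Hints that are exact along the path give polylogarithmic regret per switch. The rate then grows with $\mathcal E$ and reaches the usual $\sqrt{LT}$ only at $\mathcal E=T$. This applies in particular to arms if the learner may play a mixture and observe the loss of the mixture. The bound extends to any finite class of strategies, with the logarithm of its size in place of $L$ (Theorem 3).

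Second, we obtain the same rate in terms of the errors at the points played, with no prior bound on those errors (Theorem 2). One algorithm therefore has regret $\widetilde O(L)$ with perfect hints and $\widetilde O(\sqrt{LT})$ with arbitrary hints.

Third, against a fixed comparator we remove the polynomial dependence on $T$ (Theorem 8). To our knowledge, no bound of order $\sqrt{\mathcal E}$ was known for general convex losses with one-point feedback, even with the error measured in the supremum norm.

Finally, both rates in the last row of the table are optimal on every such body (Theorem 11). At $\mathcal E=1$, the first switch thus raises the regret from polylogarithmic to $T^{1/4}$.

**Other Related Work.** Hints for linear bandits with a fixed comparator are studied in [12, 8], and the bound of [8] uses errors at the points played. Switching regret for linear bandits without hints is studied in [11]. For convex losses, [18] builds predictions from past gradient estimates. The work [15] shows that small *gradient* prediction error does not prevent $\Omega(\sqrt T)$ regret under one-point feedback. Our hints predict function values.

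We use the information-theoretic method of [13], which was brought to bandit convex optimization in [4, 5, 9]; see [2] for the current rate without hints. Potentials other than entropy, and information bounds that adapt to the scale of the losses, appear in [10, 6]. Our Lemma 4 is a variant of the exploration theorems of [5, 9], and we prove it in full. The main new steps are the variance-sensitive one-round inequalities in Lemmas 6, 7 and 9.

## 2 Preliminaries

### 2.1 Bandit convex optimization with hints

Let $\mathcal K\subset\mathbb R^d$ be a compact convex set with nonempty interior and diameter $1$, and let $T\ge2$ be known. Before play, an adversary fixes convex losses $f_t:\mathcal K\to[0,1]$ and hints $m_t:\mathcal K\to[0,1]$ for $t\le T$. All these functions are $1$-Lipschitz. The hints need not be convex.

In round $t$ the learner sees $m_t$, plays $x_t\in\mathcal K$, and observes only $f_t(x_t)$. For a sequence $u=(u_1,\dots,u_T)$, define

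$$\mathrm{Regret}(u)=\mathbb E\sum_t\big(f_t(x_t)-f_t(u_t)\big).$$

The sequence has $L$ switches if $u_t\ne u_{t-1}$ for at most $L$ indices $t$. The *path error* and the *played error* are

$$\mathcal E(u)=\sum_t\big(f_t(u_t)-m_t(u_t)\big)^2,\qquad \widehat{\mathcal E}=\sum_t\big(f_t(x_t)-m_t(x_t)\big)^2 .$$

Both are at most $\sum_t\|f_t-m_t\|_\infty^2\le T$.

**Expert advice.** In a more general version, each of $N$ experts announces a point $u_{t,i}\in\mathcal K$ and a claimed loss $m_{t,i}\in[0,1]$ at the start of round $t$. The adversary also fixes these in advance. The error of expert $i$ is $\sum_t(f_t(u_{t,i})-m_{t,i})^2$.

### 2.2 Notation

The notation $O(\cdot)$ and $\Omega(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ hides a polynomial in $d$ and $\log T$. We do not optimize that polynomial, and we fix

$$\kappa=100d^4,\qquad M=10^5d^5\log_2T,\qquad \Lambda=M^{16}.$$

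For $\gamma>0$, let

$$\omega(z)=\omega_\gamma(z)=\frac{\gamma z^2}{1+\gamma|z|}.$$

This function is even, convex and $1$-Lipschitz. It satisfies $\omega(z)\le\min\{\gamma z^2,|z|\}$ and $\omega(2z)\le4\omega(z)$. Hence $\omega(a+b)\le2\omega(a)+2\omega(b)$. By Jensen's inequality, for every random variable $Z$ and constant $c$,

$$\mathbb E\,\omega(Z-\mathbb EZ)\le4\,\mathbb E\,\omega(Z-c).\tag{1}$$

Since $z^2=(1/\gamma+|z|)\,\omega(z)$, we also have

$$\min\{z^2,a^2\}\le(1/\gamma+a)\,\omega(z)\qquad\text{for all }a>0.\tag{2}$$

## 3 Switching Regret for Convex Bandits with Hints

**Theorem 1.** *Given $1\le L\le T$ and $0\le\mathcal E\le T$, there is an algorithm such that every sequence $u$ with $L$ switches and $\mathcal E(u)\le\mathcal E$ satisfies*

$$\mathrm{Regret}(u)\le\widetilde O\big(L+\sqrt L\,(\mathcal ET)^{1/4}\big).$$

**Theorem 2.** *Given $1\le L\le T$, and no bound on the error, there is an algorithm such that every sequence $u$ with $L$ switches satisfies*

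$$\mathrm{Regret}(u)\le\widetilde O\big(L+\sqrt L\;\mathbb E[(\widehat{\mathcal E}T)^{1/4}]\big).$$

Both theorems are consequences of the following result for arbitrary experts.

**Theorem 3.** *Consider $N$ experts, and let $n=1+\log N$.*

*(a) Given $0\le\mathcal E\le T$, some algorithm has regret $O(\Lambda)\big(n+\sqrt n(\mathcal ET)^{1/4}\big)$ against every expert whose error is at most $\mathcal E$.*

*(b) Some algorithm, given no error bound, has regret $O(\Lambda)\big(n+\sqrt n\,\mathbb E[(\widehat{\mathcal E}T)^{1/4}]\big)$ against every expert.*

**Outline.** By minimax duality, we may assume that the losses and the comparator are drawn from a known prior. We show that in every round some point has its regret paid for by two things: the information it reveals about the comparator, and the spread of its loss. To find this point, we explore a ball around the minimizer of the mean loss, with radius matched to the noise. A convex transformation of the losses then moves the charge for spread from the learner's point to the comparator's point.

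### 3.1 A single round

Throughout Sections 3.1 and 3.2 we work on a finite probability space that carries the following objects.

- A random index $i$. Each index has a fixed point $u_i\in\mathcal K$ and a fixed claim $m_i$.
- A random convex $1$-Lipschitz function $f$ on $\mathcal K$, with all values in a fixed interval of length $1$.
- Readings $Y(x)$ with $|Y(x)-f(x)|\le1/T$. They are constant in $x$ on each cell of a finite Borel partition of $\mathcal K$.

Write $\mathbb E_i$ for expectation given $i$, and put $f^i=\mathbb E_if$ and $\bar f=\mathbb Ef$. Let $x_0$ minimize $\bar f$, and let $g=\bar f-\bar f(x_0)$. Let $D_i(x)$ be the Kullback–Leibler divergence of the law of $Y(x)$ given $i$ from its unconditional law. The *information* and the *spread* at $x$ are

$$I(x)=\mathbb E\,D_i(x),\qquad S(x)=\mathbb E\,\omega\big(f(x)-\bar f(x)\big).$$

We always assume $0<\eta\le\min\{1,\gamma\}/\Lambda$, and we put $\lambda=\Lambda(\eta^2/\gamma+1/T)$.

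The first tool says that a convex function cannot fall far below $g$ without differing from $g$ on a cheap distribution.

**Lemma 4.** *(Proved in Appendix A.) Let $\mathcal D\subset\mathbb R^d$ be a convex body. Let $g\ge0$ be convex and Lipschitz on $\mathcal D$, with $g(x_0)=0$ for some $x_0\in\mathcal D$, and let $b>0$. There are a probability measure $\rho$ on $\mathcal D$ with $\mathbb E_\rho g\le5db$, and affine functions $\theta_1,\dots,\theta_d$ with $|\theta_j|\le\max\{1,g/b\}$ on $\mathcal D$, such that the following holds. With $R=1+\max_j|\theta_j|$, every convex Lipschitz $k$ and every $u\in\mathcal D$ satisfy*

$$-k(u)+\tfrac b2R(u)\le(d+1)b+\kappa R(u)\,\mathbb E_\rho|k-g|.$$

The second tool is a standard change of measure.

**Lemma 5.** *Let $\varphi$ be $1$-Lipschitz, and suppose $Z=\varphi(f(x))$ takes values in an interval of length at most $\tau$. Then*

$$|\mathbb E_iZ-\mathbb EZ|\le\tau D_i(x)+\operatorname{Var}(Z)/\tau+2/T .$$

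*Proof.* Let $W=\pm(Z-\mathbb EZ)/\tau$ and $W'=\pm(\varphi(Y(x))-\mathbb EZ)/\tau$, with the same sign. The Donsker–Varadhan inequality gives $\mathbb E_iW'\le D_i(x)+\log\mathbb Ee^{W'}$. We have $|W-W'|\le1/(\tau T)$. Also $\log\mathbb Ee^W\le\mathbb EW^2$, because $|W|\le1$ and $\mathbb EW=0$. Combining these facts proves the claim. ∎

### 3.2 Trading regret for information

The next lemma is the core of the argument. It says that if information and spread are small everywhere, then the comparator has little advantage.

**Lemma 6.** *Suppose that $B\ge\lambda$ and that*

$$I(x)/\eta+S(x)\le34\,(g(x)+B)\qquad\text{for all }x\in\mathcal K.\tag{3}$$

*Then $\mathbb E\big(\bar f(x_0)-f^i(u_i)\big)_+\le B/10$.*

*Proof.* Shift $f$ and $Y$ so that $\bar f(x_0)=0$. Put $k_i=f^i-f^i(x_0)$ and $H_i=-k_i(u_i)\le1$.

*Step 1: reduction to $H_i$.* By (2), $\operatorname{Var}f(x)\le(1+1/\gamma)S(x)$. Apply Lemma 5 at $x_0$, with $\varphi$ the identity and $\tau=M(1+1/\gamma)$. By (3),

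$$\mathbb E|f^i(x_0)|\le34B\,(2M/\Lambda+1/M)+2/T\le B/20 .$$

So it suffices to prove $\mathbb E(H_i)_+\le B/20$. Suppose this is false.

*Step 2: choice of scales.* Indices with $H_i\le B/40$ contribute at most $B/40$. Since $B\ge80/T$, the remaining values lie in at most $\log_2T$ dyadic intervals $(H,2H]$. One of these has $H\le1$ and $H\Pr(H_i>H)\ge B/M$. Define

$$s=\frac B{MH},\qquad \zeta=M^6\eta,\qquad r=\frac s\zeta,\qquad h=\min\{1,\max\{s,rH\}\},\qquad\delta=hH .$$

Then $s\le\Pr(H_i>H)\le1$. The assumptions on $\eta$ and $B$ give

$$\zeta\le M^{-3},\qquad s\le h\le r,\qquad B\le M\delta,\qquad sH\ge M^3\max\{\zeta^2/\gamma,\,1/T\}.\tag{4}$$

Let $\mathcal D=\{x\in\mathcal K:\|x-x_0\|\le h\}$. Take $\rho$ from Lemma 4 on $\mathcal D$ with $b=\delta/(d+1)$, so that $\mathbb E_\rho g\le5\delta$. Put $\Delta_i=\mathbb E_\rho|k_i-g|$.

If $H_i>H$, then by convexity $k_i<-\delta$ at the point $x_0+h(u_i-x_0)\in\mathcal D$. Lemma 4 therefore gives

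$$\Delta_i\ge\frac b{2\kappa}\ge\frac{2\delta}M\qquad\text{whenever }H_i>H.\tag{5}$$

The rest of the proof shows that this discrepancy creates more information than (3) allows.

*Step 3: variance after clipping.* Let $\varphi$ clip its argument to $[-3r,3r]$. We claim that

$$\operatorname{Var}\varphi(f(x))\le500\,r\,(g(x)+M\delta)\qquad\text{for all }x\in\mathcal D.\tag{6}$$

By (2) and (3), this variance is at most $34(1/\gamma+6r)(g(x)+B)$. That proves (6) when $r\ge1/\gamma$.

Now let $r<1/\gamma$. Then $s<\zeta/\gamma$, whereas $rH=sH/\zeta\ge\zeta/\gamma$ by (4). So $h=\min\{1,rH\}$, and $h^2\le r\delta$.

- If $h=1$, the variance is at most $1=h^2$.
- If $h=rH$, then (4) gives $B/\gamma=MsH/\gamma\le(sH/\zeta)^2=h^2$. The variance at $x_0$ is thus at most $238B/\gamma\le238h^2$. Since $|f(x)-f(x_0)|\le h$, the variance at $x$ is at most $2\cdot238h^2+2h^2$.

This proves (6).

*Step 4: bias from clipping.* Let $\chi(y)=h\min\{1,(|y|/r-1)_+\}$, which is $1$-Lipschitz. For $x\in\mathcal D$,

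$$\big|\varphi(f(x))-\varphi(f(x_0))-\big(f(x)-f(x_0)\big)\big|\le\chi(f(x_0)).\tag{7}$$

Indeed, the left side vanishes when $|f(x_0)|\le2r$, and it never exceeds $h$. By Markov's inequality, (3) and (4),

$$\mathbb E\,\chi(f(x_0))\le\frac{34Bh}{\omega(r)}=34M\delta\Big(\zeta+\frac{\zeta^2}{\gamma s}\Big)\le\frac{68\delta}{M^2}.$$

Lemma 5 with $\tau=h$ gives $\mathbb E_i\chi(f(x_0))\le2\,\mathbb E\chi(f(x_0))+hD_i(x_0)+2/T$.

*Step 5: the contradiction.* The conditional and unconditional means of $f(x)-f(x_0)$ are $k_i(x)$ and $g(x)$. Use (7) under both laws, and apply Lemma 5 to $\varphi$ at $x$ and at $x_0$ with $\tau=M^3r$. Averaging over $x\sim\rho$, and using (6) and Step 4, we get

$$\Delta_i\le M^3r\big(\mathbb E_\rho D_i+2D_i(x_0)\big)+\frac{2000\delta}{M^2}+\frac{204\delta}{M^2}+\frac6T .$$

By (4), the last three terms sum to at most $\delta/M$. So by (5), the first term is at least $\delta/M$ with probability at least $s$.

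On the other hand, (3) bounds both $\mathbb E_\rho I$ and $I(x_0)$ by $68\eta M\delta$. Therefore

$$\frac{s\delta}M\le204M^4r\eta\delta=\frac{204\,s\delta}{M^2},$$

which is impossible. ∎

We now derive the two inequalities that the algorithm uses. Write $\mathrm{reg}(x)=\bar f(x)-\mathbb Ef(u_i)$. In part (a), a convex transformation plays the role of the correction term of [14].

**Lemma 7.** *Each of the following holds for some $x\in\mathcal K$:*

*(a)* $\ \mathrm{reg}(x)\le I(x)/\eta+24\,\mathbb E\,\omega\big(f(u_i)-m_i\big)+\lambda$;

*(b)* $\ \mathrm{reg}(x)\le I(x)/\eta+S(x)+\lambda$.

*Proof.* Shift losses, readings and claims so that $\bar f(x_0)=0$. Let $\mu_i=f^i(u_i)$ and $G=-\mathbb E\mu_i$. Then $\mathrm{reg}(x)=\bar f(x)+G$.

If (b) fails for every $x$, then $G>\lambda$ and (3) holds with $B=G$. Lemma 6 gives $G\le G/10$, a contradiction.

Suppose (a) fails for every $x$. Let $E_i=\mathbb E_i\,\omega(f(u_i)-\mu_i)$ and $E=\mathbb EE_i$. By (1),

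$$G>6E+\lambda\qquad\text{and}\qquad I(x)/\eta\le\bar f(x)+G\quad\text{for all }x.$$

Define $\psi=f/2+\omega(f)/8$. The map $y\mapsto y/2+\omega(y)/8$ is convex, with slope in $[3/8,5/8]$. So $\psi$, with the transformed readings, satisfies the assumptions of Section 3.1 and has the same divergences $D_i$.

We have $\bar f\ge0$ and $|\psi|\le|f|$. By (1), the spread of $\psi$ at $x$ is at most $4\mathbb E\,\omega(f(x))\le32\bar\psi(x)$. Also $\bar f\le2\bar\psi$. Put

$$\beta=\min\bar\psi\ge0,\qquad\mu^-=\mathbb E(-\mu_i)_+\ge G,\qquad B=\beta+\mu^- .$$

Then (3) holds for $\psi$ with this $B$. Lemma 6 gives $P:=\mathbb E(\beta-\psi^i(u_i))_+\le B/10$.

Next, $\psi^i(u_i)\le\mu_i/2+|\mu_i|/4+E_i/4$. Since $\mathbb E\mu_i\le0$ and $\mathbb E|\mu_i|\le2\mu^-$, this gives two lower bounds:

$$P\ge\frac{\mu^-}4-\frac E4,\qquad P\ge\beta-\mathbb E\psi^i(u_i)\ge\beta-\frac{\mu^-}2-\frac E4.\tag{8}$$

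Adding six times the first to the second yields $B\le7P+7E/4$. Hence $B\le6E$, which contradicts $B\ge G>6E$. ∎

### 3.3 From one round to many

Fix a $1/(2T)$-net of $\mathcal K$ with at most $(5T)^d$ points. We restrict the learner as follows. It plays only net points, and it rounds the experts' points to the net. It rounds claims, hint values on the net, and observed losses to the nearest multiple of $1/T$. The reading $Y(x)$ is the rounded loss at the net point nearest to $x$.

Such a learner has finitely many deterministic strategies. Let a pure strategy of the adversary be an input together with a comparator $i$. By the minimax theorem, a bounded payoff can be kept at most $c$ in expectation against every pure adversary, provided this is possible against each known, finitely supported prior. Against such a prior we use the following algorithm.

**Algorithm 1** (for a known prior). In each round $t$:

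1. Condition the prior on the rounded history, including this round's advice and hints.
2. Choose $\eta_t$ and $\gamma_t$ as functions of this history.
3. Apply Lemma 7 to the conditional law of $(i,f_t)$ to obtain a point $x$.
4. Play the net point nearest to $x$.

*Proof of Theorem 3.* In part (a), restrict the adversary to comparators with error at most $\mathcal E$, and let the payoff be the regret. Put $Q_t=\mathcal E+1/T$.

In part (b), let the payoff be the regret minus $C\Lambda\sqrt n(\widehat{\mathcal E}T)^{1/4}$, for a large constant $C$. Let $e_t\in[-1,1]$ be the rounded loss minus the rounded hint at $x_t$. Put $Q_t=1/T+\sum_{s<t}e_s^2$, and note that $TQ_{T+1}\le3+2T\widehat{\mathcal E}$.

In both parts set

$$\frac1{\eta_t}=\Lambda\Big(1+\frac{(TQ_t)^{1/4}}{\sqrt n}\Big),\qquad\gamma_t=\Lambda\eta_t\sqrt{2T/Q_t},\qquad U=\sqrt n\,(TQ_{T+1})^{1/4}.$$

Since $Q_t\le2T$, we have $\eta_t\le\min\{1,\gamma_t\}/\Lambda$. Moreover,

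$$\gamma_t\le\sqrt{2n}\,T^{1/4}Q_t^{-3/4},\qquad\sum_t\lambda_t\le U+\Lambda .$$

*The information terms.* Consider the posterior entropy of $i$, divided by $\eta_t$. The reading in round $t$ lowers this potential by $I_t(x_t)/\eta_t$ in expectation. New advice and hints do not raise it in expectation. Its initial value, plus the increases caused by changing $\eta_t$, is at most $n/\eta_T$. The potential is nonnegative, so

$$\mathbb E\sum_tI_t(x_t)/\eta_t\le\mathbb E[n/\eta_T]\le\Lambda\,(n+\mathbb EU).$$

*The error terms.* The losses and $\omega$ are $1$-Lipschitz, so rounding costs $O(1/T)$ per round in all that follows.

In part (a), the error terms sum to at most $24\gamma_1\mathcal E+O(1)=O(U)$.

In part (b), (1) bounds the spread by $4\,\omega_{\gamma_t}(e_t)+O(1/T)$ in conditional expectation. There are $O(\log T)$ rounds with $Q_{t+1}>2Q_t$, and each has $\omega_{\gamma_t}(e_t)\le1$. The other rounds contribute at most

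$$\sum\gamma_te_t^2\le O(\sqrt n\,T^{1/4})\sum_tQ_{t+1}^{-3/4}(Q_{t+1}-Q_t)=O(U).$$

So in both parts the expected regret under the prior is $O(\Lambda)(n+\mathbb EU)$. The minimax theorem completes the proof. ∎

*Proof of Theorems 1 and 2.* Take as experts all sequences of net points with $L$ switches, with claims $m_t(u_{t,i})$. Then $n=O(Ld\log T)$. Rounding a sequence $u$ to the net changes its total loss by at most $1/2$. The rounded sequence has error at most $\min\{T,\,2\mathcal E(u)+2/T\}$. Now apply Theorem 3. ∎

## 4 Static Regret via Weighted Entropy

The factor $T^{1/4}$ came from the term $\eta^2/\gamma$ in $\lambda$. That term is needed when a rare comparator has a large advantage. If the comparator cannot move, we can afford to give extra weight to information about rare, distant points, and the term disappears.

**Theorem 8.** *(a) Given $0\le\mathcal E\le T$, some algorithm has regret $\widetilde O(1+\sqrt{\mathcal E})$ against every fixed point whose path error is at most $\mathcal E$.*

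*(b) Some algorithm, given no error bound, has regret $\widetilde O\big(1+\mathbb E\sqrt{\widehat{\mathcal E}}\big)$ against every fixed point.*

### 4.1 A weighted one-round inequality

For weights $w_i\ge1$, let $I_w(x)=\mathbb E[w_iD_i(x)]$.

**Lemma 9.** *For each part of Lemma 7, there are affine functions $a_1,\dots,a_d$ with $\mathbb E|a_j(u_i)|\le1$ and $\max_{\mathcal K}|a_j|\le T$ that have the following property. If $w_i\ge\max\{1,|a_j(u_i)|\}$ for all $i$ and $j$, then that part holds with $I_w$ in place of $I$ and with $\lambda=\Lambda/T$.*

*Proof.* The proof of Lemma 7 applies Lemma 6 to a function ($f$ or $\psi$) and a number $B$. Neither depends on the weights. We write $f$ for this function and use the notation of Lemma 6. If $B<\Lambda/T$, the relevant part of Lemma 7 cannot fail, and we take $a_j=0$.

Both applications of Lemma 6 have the additional property $\mathbb EH_i\ge-B$. In part (b), $\mathbb EH_i=B$. In part (a), it follows from the second inequality in (8) and $E\le B/6$. So it suffices to prove Lemma 6 under this property, with $I_w$ in (3) and with $B\ge\Lambda/T$. Step 1 is unchanged, and it remains to show $\mathbb E(H_i)_+\le B/20$.

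Apply Lemma 4 on all of $\mathcal K$ with $b=B/(40(d+1))$. Note that $b/(4\kappa)\ge B/M$ and $\mathbb E_\rho g\le B/8$. Put

$$R_i=R(u_i),\qquad\bar R=\mathbb ER_i,\qquad a_j=\theta_j/\bar R .$$

Then $\mathbb E|a_j(u_i)|\le1$ and $|a_j|\le\max\{1,1/b\}\le T$. The condition on the weights gives $R_i\le2\bar Rw_i$.

Let $Z_i=\mathbb E_\rho D_i+D_i(x_0)$. By (3), $\mathbb E[w_iZ_i]\le80\eta B$ and $\mathbb E_\rho S+S(x_0)\le80B$. Apply Lemma 5 at $x$ and at $x_0$, with $\varphi$ the identity and $\tau=M^2(1+1/\gamma)$. This gives

$$\mathbb E_\rho|k_i-g|\le\tau Z_i+\frac{80B}{M^2}+\frac4T\le\tau Z_i+\frac b{4\kappa}.$$

Lemma 4 now yields

$$H_i+\tfrac b4R_i\le\tfrac B{40}+\kappa\tau R_iZ_i.\tag{9}$$

The last term has expectation at most $160\kappa\tau\eta B\bar R\le b\bar R/M$.

Average (9) and use $\mathbb EH_i\ge-B$ to obtain $b\bar R\le5B$. Using (9) once more, $\mathbb E(H_i)_+\le B/40+5B/M\le B/20$. ∎

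### 4.2 Maintaining the weights

We keep a list $\mathcal A$ of affine functions, initially empty, and define

$$w(u)=1+\sum_{a\in\mathcal A}|a(u)|.$$

In each round we examine the functions of Lemma 9 one at a time. We append $a_j$ if $|a_j(u)|>w(u)$ for some $u\in\mathcal K$. Afterwards, the weights $w_i=w(u_i)$ meet the requirement of that lemma. A standard determinant argument shows that the list stays short.

**Lemma 10.** *The list never has more than $O(d\log(dT))$ entries.*

*Proof.* Take a simplex of maximum volume in $\mathcal K$. By Cramer's rule, every $u\in\mathcal K$ has barycentric coordinates $c(u)\in[-1,1]^{d+1}$. Identify an affine function with its vector of values at the vertices, so that $a(u)=\langle a,c(u)\rangle$ and $\|a\|^2\le(d+1)T^2$.

Let $W=\mathrm{Id}/(d+1)+\sum_{a\in\mathcal A}aa^\top$. Then $c(u)^\top Wc(u)\le w(u)^2$. By Cauchy–Schwarz, each appended function satisfies $a^\top W^{-1}a>1$, so it at least doubles $\det W$. After $\ell$ additions,

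$$2^\ell\le\det\big((d+1)W\big)\le(\operatorname{tr}W)^{d+1}\le\big(1+\ell(d+1)T^2\big)^{d+1}.$$

This implies the bound. ∎

*Proof of Theorem 8.* The experts are the $N\le(5T)^d$ net points, so $u_i$ does not depend on time. We follow Section 3.3, using Lemma 9 in place of Lemma 7. If $\nu$ is the posterior of $i$, the potential is now

$$\Phi=\sum_iw(u_i)\,\nu_i\log(1/\nu_i).$$

A reading at $x$ lowers $\nu_i\log(1/\nu_i)$ by $\nu_iD_i(x)$ in expectation. It therefore lowers $\Phi$ by $I_w(x)$. By concavity, new hints do not raise $\Phi$ in expectation.

Appending $a$ raises $\Phi$ by $\sum_i|a(u_i)|\nu_i\log(1/\nu_i)$, which we bound in two parts.

- Indices with $\nu_i\ge(NT)^{-2}$ contribute at most $2\log(NT)$, because $\sum_i\nu_i|a(u_i)|\le1$.
- The other indices contribute at most $1$, because $|a|\le T$ and $\nu\log(1/\nu)\le\sqrt\nu$.

By Lemma 10, the initial value of $\Phi$ plus all these increases is at most $F=O(d\log(dT)\log(NT))$.

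For (a), take $\gamma=(1+\mathcal E)^{-1/2}$ and $\eta=\gamma/\Lambda$. The expected regret under any prior is at most $F/\eta+O(\gamma\mathcal E+\Lambda)=\widetilde O(1+\sqrt{\mathcal E})$.

For (b), let $j_t$ be the least integer with $4^{j_t}\ge1+\sum_{s<t}e_s^2$. Take $\gamma_t=2^{-j_t}$ and $\eta_t=\gamma_t/\Lambda$, and empty the list whenever $j_t$ changes. The initial value of $\Phi/\eta_t$, plus all increases caused by changing the list or $\eta_t$, is at most $\Lambda F\sum_{j=0}^{j_T}2^j$. Also $\sum_t\gamma_te_t^2\le2(\sum_te_t^2)^{1/2}$. Both quantities are $\widetilde O(1+\sqrt{\widehat{\mathcal E}})$.

In both parts, the minimax theorem and rounding to the net finish the proof as before. ∎

## 5 Lower Bounds

The construction for $L\ge1$ adapts the change-point instance of [3]. We add a little noise to every loss, which hides the effect of small steps.

**Theorem 11.** *Fix any $\mathcal K$ as in Section 2, any $0\le L\le T$ and any $0\le\mathcal E\le T$. For every algorithm, there are affine losses and hints, and a sequence $u$ with $L$ switches and $\mathcal E(u)\le\mathcal E$, such that*

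$$\mathrm{Regret}(u)=\begin{cases}\Omega\big(1+\sqrt{\mathcal E}\big)&\text{if }L=0,\\[2pt]\Omega\big(L+\sqrt L\,(\mathcal ET)^{1/4}\big)&\text{if }L\ge1.\end{cases}$$

*Proof.* Let $v_0,v_1\in\mathcal K$ be at distance $1$, and put $z(x)=\langle x-v_0,v_1-v_0\rangle\in[0,1]$. We give a random instance for each term, so we may assume that the algorithm is deterministic.

*The terms $1$ and $L$.* Let $m_t\equiv0$. For $t\le\max\{1,L\}$, let $f_t=|z-b_t|$ with independent fair bits $b_t$. Afterwards let $f_t\equiv0$. The comparator plays $v_{b_t}$ and then stays put. It has zero loss and zero error, while the learner loses $1/2$ in expectation in each initial round.

*The term $\sqrt{\mathcal E}$.* Let $m_t\equiv\frac12$ and $f_t=\frac12\pm\sqrt{\mathcal E/T}\,(z-\frac12)$, with independent fair signs. Every point has error at most $\mathcal E$. The learner's expected loss is $T/2$, and the better of $v_0,v_1$ has expected loss $T/2-\Omega(\sqrt{\mathcal E})$.

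*The term $\sqrt L(\mathcal ET)^{1/4}$.* Put $T_0=\lfloor T/L\rfloor$ and $\sigma=\frac14\sqrt{\mathcal E/T}$. If $T_0\sigma<1$, this term is $O(L)$ and we are done.

Otherwise, use $L$ independent epochs of length $T_0$, with zero losses and hints in any leftover rounds. Each epoch begins with $2J$ blocks of length $k$, where $k=\lceil\sqrt{T_0\sigma}\rceil$ and $J=\lfloor T_0/(2k)\rfloor\ge1$. A change occurs at the start of a uniformly random block. Set

$$m_t=\tfrac12-\tfrac z4,\qquad f_t=\begin{cases}\frac12+\frac z4+\sigma\xi_t&\text{before the change},\\[2pt]\frac12-\frac z4+\sigma\xi_t&\text{afterwards}.\end{cases}$$

Here the $\xi_t$ are independent, with density $p(y)=\cos^2(\pi y/2)$ on $[-1,1]$.

The comparator moves from $v_0$ to $v_1$ at the change. The roles of $v_0$ and $v_1$ are exchanged in the next epoch. So the comparator has $L$ switches and error at most $\sigma^2T\le\mathcal E$. The regret in a round is $z(x_t)/4$ before the change and $(1-z(x_t))/4$ afterwards, and both are nonnegative.

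Fix an epoch and condition on the past. Let $Z_j$ be the sum of $z(x_t)$ over block $j$. Let $\Pr_j$ denote the law with the change at block $j$, and $\Pr_0$ the law with no change. Put $\vartheta=\sigma/4$.

*Case 1:* $\mathbb E_0\sum_{j\le J}Z_j\ge J\vartheta/4$. With probability $1/2$ the change comes after block $J$. The expected regret in the epoch is therefore at least $J\vartheta/32$.

*Case 2:* $\mathbb E_0\sum_{j\le J}Z_j<J\vartheta/4$. By Markov's inequality, $\Pr_0(Z_j\le\vartheta)\ge3/4$ on average over $j\le J$.

To compare $\Pr_j$ with $\Pr_0$, stop at the end of block $j$, or just before a play that would make the block's sum exceed $\vartheta$. The stopped history determines whether $Z_j\le\vartheta$.

The Hellinger affinity between $p$ and its shift by $a$ is at least $1-\frac{a^2}2\|(\sqrt p)'\|_2^2=1-\pi^2a^2/8$. A play in block $j$ has shift $z(x_t)/(2\sigma)$, so its affinity is at least $1-z(x_t)^2/(2\sigma^2)$. Along every stopped history, these deficits sum to at most $\vartheta^2/(2\sigma^2)=1/32$. By backward induction over the rounds, the two stopped laws have affinity at least $31/32$. Their total variation distance is thus at most $1/4$.

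It follows that $\Pr_j(Z_j\le\vartheta)\ge1/2$ on average over $j\le J$. On that event the regret in block $j$ is at least $k/8$. The expected regret in the epoch is therefore at least $k/32$.

Both $J\vartheta$ and $k$ are $\Omega(\sqrt{T_0\sigma})$. Summing over the epochs gives $\Omega(L\sqrt{T_0\sigma})=\Omega(\sqrt L\,(\mathcal ET)^{1/4})$. ∎

## 6 Conclusion

For Lipschitz convex losses, one-point feedback suffices to exploit hints that are accurate only along the comparator. Against an oblivious adversary, and up to factors polynomial in $d$ and $\log T$, we found the optimal regret for every number of switches. The $\Omega(\sqrt T)$ barrier at zero path error thus depends on the action set being discrete. On a convex domain switching still has a price, because small background errors can hide cheap exploration.

Three questions remain open. Can these rates be attained in polynomial time? What is the right dependence on the dimension? And can the path-error bound of Theorem 1 be achieved without knowing $\mathcal E$, as Theorem 2 does for the played error?

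## References

[1] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

[2] A. Bakhtiari, K. Jamieson, T. Lattimore, and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.

[3] A. Bhaskara and K. Munagala. Competing against adaptive strategies in online learning via hints. In *AISTATS*, 2023.

[4] S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. In *COLT*, 2015.

[5] S. Bubeck and R. Eldan. Multi-scale exploration of convex functions and bandit convex optimization. In *COLT*, 2016.

[6] S. Bubeck and M. Sellke. First-order Bayesian regret analysis of Thompson sampling. In *ALT*, 2020.

[7] L. Chen, H. Luo, and C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. In *COLT*, 2021.

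[8] S. Ito, S. Hirahara, T. Soma, and Y. Yoshida. Tight first- and second-order regret bounds for adversarial linear bandits. In *NeurIPS*, 2020.

[9] T. Lattimore. Improved regret for zeroth-order adversarial bandit convex optimisation. *Mathematical Statistics and Learning*, 2020.

[10] T. Lattimore and C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. In *COLT*, 2019.

[11] H. Luo, M. Zhang, P. Zhao, and Z.-H. Zhou. Corralling a larger band of bandits: A case study on switching regret for linear bandits. In *COLT*, 2022.

[12] A. Rakhlin and K. Sridharan. Online learning with predictable sequences. In *COLT*, 2013.

[13] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 2016.

[14] J. Steinhardt and P. Liang. Adaptivity and optimism: An improved exponentiated gradient algorithm. In *ICML*, 2014.

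[15] S. Wang, A. Barik, and V. Y. F. Tan. Bandit convex optimization with gradient prediction adaptivity. arXiv:2605.22191, 2026.

[16] C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. In *COLT*, 2018.

[17] C.-Y. Wei, H. Luo, and A. Agarwal. Taking a hint: How to leverage loss predictors in contextual bandits? In *COLT*, 2020.

[18] S. Yang and M. Mohri. Optimistic bandit convex optimization. In *NeurIPS*, 2016.

## A Missing Proof from Section 3

*Proof of Lemma 4.* Dividing $g$ and $k$ by $b$, we may assume $b=1$.

*Coordinates.* Let $\mathcal C=\{x\in\mathcal D:g(x)\le1\}$ and $c_0=x_0$. Choose $c_1,\dots,c_d\in\mathcal C$ to maximize $|\det(c_1-c_0,\dots,c_d-c_0)|$. This is a barycentric spanner [1]. Define affine functions $\theta_0,\dots,\theta_d$ by

$$x=\sum_{j=0}^d\theta_j(x)c_j,\qquad\sum_{j=0}^d\theta_j(x)=1.$$

For $j\ge1$, Cramer's rule gives $|\theta_j|\le1$ on $\mathcal C$. If $g(x)>1$, then $x_0+(x-x_0)/g(x)\in\mathcal C$ by convexity. So $|\theta_j|\le\max\{1,g\}$ on $\mathcal D$ for $j\ge1$.

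*The measures.* Let $\ell$ be one of the $2d$ functions $\pm\theta_j/2$ with $j\ge1$, and put $V=g-\ell$. Then $V$ is convex and $V(x_0)=0$. We also have $V\ge-\frac12$ and $g\le2V+1$ on $\mathcal D$, and $V\le\frac32$ on $\mathcal C$.

Let $p$ be the probability density on $\mathcal D$ proportional to $e^{-V}$. Write $\mathbf n$ for the outer normal and $d\mathsf s$ for surface measure on $\partial\mathcal D$. For $c\in\mathcal D$, define the signed measure

$$\rho_c=\big(\langle\nabla V,x-c\rangle+3\big)\,p\,dx+\langle\mathbf n,x-c\rangle\,p\,d\mathsf s .$$

For Lipschitz $e$, the divergence theorem applied to the field $e(x)p(x)(x-c)$ gives

$$\int e\,d\rho_c=\mathbb E_p\big[\langle\nabla e,x-c\rangle+(d+3)e\big].\tag{10}$$

Taking $e=1$ shows that $\rho_c$ has total mass $d+3$. Its boundary part is nonnegative, because $\mathcal D$ is convex. Hence

$$\mathbb E_p\langle\nabla V,x-c\rangle\le d\qquad\text{for all }c\in\mathcal D.\tag{11}$$

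For $c\in\mathcal C$, convexity gives $\langle\nabla V,x-c\rangle\ge V(x)-V(c)\ge-2$, and so $\rho_c\ge p\,dx$. Let $\rho$ be the uniform mixture of the $2d(d+1)$ probability measures $\rho_{c_j}/(d+3)$, over all choices of $\ell$ and $0\le j\le d$.

*The cost.* By convexity and (11), $\mathbb E_pV\le\mathbb E_p\langle\nabla V,x-x_0\rangle\le d$. Then (10) and (11) give $\int V\,d\rho_{c_j}\le d+d(d+3)\le(d+1)(d+3)$. Since $g\le2V+1$, we get $\mathbb E_\rho g\le2d+3\le5d$.

*The inequality.* Fix $u$ and write $R=R(u)$. Choose $\ell$ with $\ell(u)=(R-1)/2$, and put $e=k-g$. The function $k-\ell=V+e$ is convex, so it lies above its tangent planes. Averaging these planes over $p$ gives

$$k(u)-\ell(u)\ge\mathbb E_p\big[V+\langle\nabla V,u-x\rangle\big]+\mathbb E_p\big[e+\langle\nabla e,u-x\rangle\big].$$

By (11), the first expectation is at least $-\frac12-d$. By (10), the second equals

$$(d+4)\,\mathbb E_pe-\sum_{j=0}^d\theta_j(u)\int e\,d\rho_{c_j}.$$

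We have $p\,dx\le\rho_{c_0}$, and $|\theta_j(u)|\le dR$ for every $j\ge0$. So the second expectation has absolute value at most

$$6dR\sum_{j=0}^d\int|e|\,d\rho_{c_j}\le6dR\cdot2d(d+1)(d+3)\,\mathbb E_\rho|e|\le\kappa R\,\mathbb E_\rho|e| .$$

Therefore $k(u)\ge R/2-(d+1)-\kappa R\,\mathbb E_\rho|k-g|$, as required. ∎
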